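# Approximation Limits of Low-rank Hankel Completion for WCFG

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the rank objective of unsupervised spectral grammar induction can be approximated. Suppose that the exact probabilities of all strings of length at most three are given, and that the bigram matrix is invertible. The nuclear norm relaxation can then exceed the least rank $\rho$ by a factor arbitrarily close to $2$. We give a polynomial-time algorithm that finds a matching grammar with at most $\frac32\rho+1$ states. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the factor $\frac32$ is optimal, even for data generated by a PCFG. Under the same assumptions, no factor below $2$ is achievable for strings of length seven, even if a small inverse-polynomial error is allowed. Without the conjecture, the two lower bounds become $\frac43$ and $\sqrt2$.

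## 1 Introduction

A Weighted Context Free Grammar (WCFG) gives each string a sum of weights over parse trees, and an unsupervised learner sees only the sum. For weighted automata the Hankel matrix is observable, and its rank is the least number of states (Fliess, 1974). For a WCFG most of the Hankel matrix is hidden.

Bailly, Carreras, Luque and Quattoni (2013), henceforth BCLQ, proposed to fill in the hidden entries so as to minimize the rank, subject to the inside-outside recursions. Like Balle et al. (2012), they relax the rank to the nuclear norm. They remark that rank minimization is NP-hard in the related setting of transducers, and leave open whether a polynomial method can have identifiability guarantees. They do not bound the loss caused by the relaxation. In a different direction, Hsu et al. (2012) separated the two trees of a three-word sentence by linear equations, for a restricted class of probabilistic grammars.

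The classical hardness results do not determine how much a better method could gain. Hardness of matrix completion (Peeters, 1996) relies on choosing which entries are missing. When all short strings are observed, the pattern of missing entries is fixed. Lower bounds for the smallest grammar problem (Charikar et al., 2005) concern grammars in which derivations cannot cancel.

The work closest to ours in technique concerns the slice rank of tensors. Bläser et al. (2019) proved it NP-hard, using a link to hypergraph covers due to Sawin and Tao (2016). Derksen (2020) bounded it within a constant factor by a quantity defined through changes of basis. We show that a relative of slice rank controls the completion problem.

Our main result concerns exact statistics of strings of length at most three, the length used in the synthetic experiments of BCLQ, with an invertible bigram matrix. In this setting a trivial grammar is within a factor $2$ of the least rank, up to one state. We prove the following.

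- The nuclear norm can be as bad as the trivial grammar (Theorem 4).
- A polynomial-time algorithm achieves the factor $\frac32$, up to one state (Theorem 1).
- No smaller factor is achievable, assuming the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 2).

Under the same assumptions, no factor below $2$ is achievable for any fixed observation length of seven or more (Theorem 3). Both lower bounds hold when the target is a Probabilistic Context Free Grammar (PCFG) and the learner may use arbitrary signed weights. A proof of the UGC appears in a recent preprint (OpenAI, 2026). We keep the hypothesis explicit, and obtain the bounds $\frac43$ and $\sqrt2$ without it. We know of no earlier upper or lower bound on the approximation ratio of this problem.

These are worst-case results, and they do not exclude the identification of generic grammars. The hard instances of length three are algebraically special and need exact data. Those of length seven tolerate inverse-polynomial error, but we have no matching algorithm for them.

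Section 2 defines the problem. Section 3 analyzes strings of length three, and Section 4 gives the lower bounds. Section 5 gives the example for the nuclear norm. The longer proofs are in the appendix.

**Notation** The alphabet $\Sigma$ has $d$ symbols, and $\lambda$ is the empty string. A *table* is a real function on the nonempty strings of length at most $L$. Algorithms receive rational tables written out in full. Norms without a subscript are Euclidean, and $\|\cdot\|_*$ is the nuclear norm.

## 2 WCFG and Hankel Completions

This section recalls the objects used by BCLQ and states the external results that we need.

### 2.1 Grammars

A WCFG with $n$ states is a tuple $G=\langle\alpha_\star,\{\beta_\sigma\},A\rangle$, where $\alpha_\star,\beta_\sigma\in\mathbb R^n$ and $A:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is bilinear. It computes $g_G(y)=\alpha_\star^\top\beta(y)$, where $\beta(\sigma)=\beta_\sigma$ and

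$$\beta(y)=\sum_{y=y_1y_2}A(\beta(y_1),\beta(y_2))\qquad(|y|\ge2,\ y_1,y_2\ne\lambda).$$

It is a PCFG if its weights are nonnegative, the entries of $\alpha_\star$ sum to one, and the terminal and binary weights of each state together sum to one.

### 2.2 The Completion Problem

An *inside element* is a nonempty string $(y)$ or a pair $(y_1,y_2)$ of nonempty strings. An *outside context* has one of the forms $\langle x;z\rangle$, $\langle x,x';z\rangle$ and $\langle x;z',z\rangle$, with $x',z'$ nonempty. Let $H$ have a column for each inside element with at most $L$ symbols, and a row for each context with at most $L-1$ symbols. It is a *completion* of a table $p$ if

$$H(\langle\lambda;\lambda\rangle,(y))=p(y),\tag{1}$$

$$H(\langle x;z\rangle,(y_1,y_2))=H(\langle x,y_1;z\rangle,(y_2))=H(\langle x;y_2,z\rangle,(y_1)),\tag{2}$$

$$H(o,(y))=\sum_{y=y_1y_2}H(o,(y_1,y_2))\qquad(|y|\ge2),\tag{3}$$

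$$H(\langle x;z\rangle,i)=\sum_{x=x_1x_2}H(\langle x_1,x_2;z\rangle,i)+\sum_{z=z_1z_2}H(\langle x;z_1,z_2\rangle,i)\qquad(xz\ne\lambda).\tag{4}$$

Each equality is imposed whenever its entries exist. Let $\rho_L(p)$ be the least rank of a completion.

A WCFG with $n$ states that agrees with $p$ gives a completion of rank at most $n$. Its entry $H(o,i)$ is the total weight of the derivations with the indicated brackets, which is an outside vector times an inside vector. Lower bounds on $\rho_L$ therefore apply to the number of states too.

BCLQ allow an error $\mu$ in (1), and we take $\mu=0$ except in Section 4.2. They also require $\|H\|_2\le1$. Our lower bounds on rank do not use this constraint. The PCFGs in our reductions satisfy it for large $d$: their completions have squared Frobenius norm $O_L(\max_w g_G(w))$, and this maximum tends to zero.

Fix a string $w$ with $|w|\le L$. Let $h[i,j]$ be the entry for the substring $w_{i+1}\cdots w_j$ in its context. Let $h[i,k,j]$ be the entry for the same substring split after position $k$. Equations (2)–(4) give

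$$h[i,j]=\sum_{i<k<j}h[i,k,j]\qquad(j-i\ge2),\tag{5}$$

$$h[i,j]=\sum_{k<i}h[k,i,j]+\sum_{k>j}h[i,j,k]\qquad([i,j]\ne[0,|w|]).\tag{6}$$

**Lemma 1.** *If $H$ satisfies (2)–(4), then $h[t-1,t]=h[0,|w|]$ for every position $t$.*

*Proof.* Sum $h[i,k,j]$ over all triples with $i<t\le j$. By (5), the result is the sum of $h[i,j]$ over all spans containing position $t$ except $[t-1,t]$. By (6), it is the sum over all such spans except $[0,|w|]$. □

### 2.3 External Results

We say that $\mathrm{Gap}(k,\gamma)$ *is hard* if, for every $\varepsilon>0$, it is NP-hard to distinguish two kinds of $k$-uniform hypergraphs on $m$ vertices:

- those with a vertex cover of size at most $(\gamma+\varepsilon)m$;
- those in which every set of at least $\varepsilon m$ vertices contains an edge.

$\mathrm{Gap}(3,\frac12)$ is hard (Dinur et al., 2005), and so is $\mathrm{Gap}(2,1/\sqrt2)$ (Khot et al., 2017; 2018). Under the UGC, $\mathrm{Gap}(k,1/k)$ is hard for all $k\ge2$ (Khot and Regev, 2008). Vertex weights in these results are removed by the usual duplication of vertices.

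We use two further facts.

- For $X\ge P$, a list of $X$ real polynomials of degree at most $\kappa$ in $P$ variables attains at most $(11\kappa X)^P$ sign vectors in $\{\pm1\}^X$ (Warren, 1968).
- Given a full-rank rational lattice in $\mathbb R^k$, one can find in polynomial time a basis whose lengths have product at most $2^{k(k-1)/4}$ times the determinant (Lenstra et al., 1982).

## 3 Strings of Length Three

In this section $L=3$. We bound the rank in terms of a trilinear form, and then turn the bounds into an algorithm.

### 3.1 Bounds on the Rank

Identify the symbols with the standard basis of $U=\mathbb R^\Sigma$. A table then consists of multilinear forms $p_1,p_2,p_3$ on $U$. We call it *regular* if the bigram matrix $B=(p(\sigma\sigma'))_{\sigma,\sigma'}$ is invertible. For a regular table, put

$$M=-B^{-1}B^\top,\qquad K=\ker(M-I)=\ker(B+B^\top).$$

Thus $p_2(x,u)=-p_2(u,Mx)$. Define the cyclic sum

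$$F(x,y,z)=p_3(x,y,z)+p_3(y,z,x)+p_3(z,x,y).$$

A subspace $W$ is *null* for $F$ if $F$ vanishes on $W\times W\times W$. Let $s(p)$ be the least codimension in $K$ of a null subspace of $K$.

**Lemma 2.** *Every regular table satisfies $\rho_3(p)\ge d+s(p)$.*

The proof is in Section A.1.

For the upper bound, let $C$ be the operator on $U^{\otimes3}$ that sends $x\otimes y\otimes z$ to $y\otimes z\otimes Mx$. Note that $C^3=M^{\otimes3}$. For a subspace $E\subseteq U$, let $E_\infty$ be the largest $M$-invariant subspace of $E$.

**Lemma 3.** *Let $p$ be regular and let $E$ have codimension $r$. Suppose that $p_3$ vanishes on every tensor in $E_\infty^{\otimes3}$ fixed by $C$. Then a WCFG with $d+r+1$ states agrees with $p$. For rational $p$ and $E$, it can be computed in polynomial time.*

The proof is in Section A.2.

The choice $E=0$ always works and gives the trivial grammar with $2d+1$ states. For generic $B$, the operator $M^{\otimes3}$ does not have the eigenvalue $1$. Then $E=U$ works, and $d+1$ states suffice.

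### 3.2 An Approximation Algorithm

To use Lemma 3 on all regular tables, we must find a large null subspace.

**Lemma 4.** *Let $F$ be a rational trilinear form on $\mathbb R^k$, invariant under cyclic shifts of its arguments. Let $s$ be the least codimension of a real null subspace. A rational null subspace of codimension at most $3s$ can be found in deterministic polynomial time.*

The proof is in Section A.3. It repeatedly shrinks a direction in which the form is large, in the manner of tensor scaling (Bürgisser et al., 2018; Derksen, 2020). Lattice reduction then turns the numerical result into an exact subspace.

**Theorem 1.** *Given a regular rational table $p$ with $L=3$, a deterministic polynomial-time algorithm finds a WCFG that agrees with $p$ and has at most $\frac32\rho_3(p)+1$ states.*

The proof is in Section A.4.

The theorem also covers tables generated by a grammar with $n<d$ states whose bigram matrix has rank $n$. Restrict the alphabet to $n$ symbols with independent columns in $B$, run the algorithm, and extend the terminal vectors linearly.

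## 4 Lower Bounds

Both reductions replace each vertex of a covering problem by many symbols and attach random signs to the edges. Ilango et al. (2020) used random data with set cover in a similar way for circuit minimization.

### 4.1 Length Three

Take a 3-uniform hypergraph on $m$ vertices, with $m$ large. Put $N=2m^3$ and $D=mN$. Divide $\{1,\dots,D\}$ into $m$ groups of size $N$, one for each vertex. A triple $a<b<c$ is *marked* if its three groups form an edge. Let $T$ be the trilinear form on $\mathbb R^D$ whose coefficients are independent uniform signs on the marked triples and zero elsewhere. Let $J$ be the standard symplectic form on $\mathbb R^D$, whose matrix is an antisymmetric signed permutation matrix.

Let $\Sigma=\{0,\dots,D\}$, so $d=D+1$. Define $\pi:U\to\mathbb R^D$ by $\pi(i)=e_i$ for $i\ge1$ and $\pi(0)=-\sum_ie_i$. Let $q$ be the distribution of the one-state PCFG with binary weight $\frac13$ and terminal weights $\frac2{3d}$. With $\theta=d^{-4}$, set

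$$\begin{aligned}p(\sigma)&=q(\sigma),\\ p(\sigma\sigma')&=q(\sigma\sigma')+\theta^4J(\pi\sigma,\pi\sigma'),\\ p(\sigma\sigma'\sigma'')&=q(\sigma\sigma'\sigma'')+\theta^6T(\pi\sigma,\pi\sigma',\pi\sigma'').\end{aligned}\tag{7}$$

**Lemma 5.** *The table (7) is regular, and the following hold.*

*(a) If the hypergraph has a cover of size $\gamma m$, then $p$ agrees with a PCFG that has $(1+\gamma)D+2$ states and strictly positive weights.*

*(b) Fix $\varepsilon>0$. If every set of at least $\varepsilon m$ vertices contains an edge, then $s(p)\ge(1-2\varepsilon)D$ with probability tending to one as $m\to\infty$.*

The proof is in Section A.5.

**Theorem 2.** *Suppose that $\mathrm{Gap}(3,\gamma)$ is hard and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$, no randomized polynomial-time algorithm distinguishes regular tables that agree with a PCFG with at most $(1+\gamma+\varepsilon)d$ states from regular tables with $\rho_3(p)\ge(2-\varepsilon)d$.*

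*Proof.* The table (7) can be produced in randomized polynomial time. Apply Lemmas 5 and 2, with a smaller $\varepsilon$ in the covering problem. □

The excluded ratios are those below $2/(1+\gamma)$. This is $\frac43$ without the UGC and $\frac32$ with it, matching Theorem 1. The bound also applies to algorithms that output a grammar and need only succeed on PCFG data, because their output can be checked against the table.

### 4.2 Longer Strings

The next result applies even when the whole distribution is known and an approximate fit is accepted.

**Theorem 3.** *Fix $L\ge7$ and $\varepsilon>0$. Suppose that $\mathrm{Gap}(2,\gamma)$ is hard and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Given $n$ and a distribution $p$ supported on $\Sigma^7$, no randomized polynomial-time algorithm distinguishes the following cases.*

*(a) A PCFG with at most $n$ states generates $p$.*

*(b) Every matrix that satisfies (2)–(4), and satisfies (1) within $d^{-9}$ on each string, has rank at least $(1/\gamma-\varepsilon)n$.*

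The proof is in Section A.6. The excluded ratios are those below $\sqrt2$ without the UGC, and those below $2$ with it.

The reduction can sample from $p$ and can test a proposed grammar on all of $\Sigma^7$. So the same ratios are excluded for learners that receive samples, run in time polynomial in $d$ and $1/\mu$, and return a WCFG within $L_1$ distance $\mu$ of the target.

## 5 An Example for the Nuclear Norm

A small perturbation of (7) lowers the least rank to about $d$, but the relaxation does not detect this.

**Theorem 4.** *Let $L=3$ and $\varepsilon>0$. For arbitrarily large $d$, there is a regular rational table of string probabilities with the following properties. It has a completion of rank at most $d+1$ with $\|H\|_2\le1$. Every completion that minimizes $\|H\|_*$ subject to $\|H\|_2\le1$ has rank at least $(2-\varepsilon)d$.*

*Proof.* Apply Lemmas 5(b) and 2 to a large complete hypergraph. This gives a table $p^0$ of the form (7) with $\rho_3(p^0)\ge(2-\varepsilon)d$. Obtain $p^\delta$ by replacing $J$ with $J+\delta I$. For small $\delta$, this table is positive and regular.

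In the coordinates $x\mapsto(\sum_\sigma x_\sigma,\pi x)$, its matrix $M$ is $(-1)\oplus(J+\delta I)^{-1}(J-\delta I)$. The eigenvalues are $-1$ and $\exp(\pm2i\arctan\delta)$. For small $\delta>0$, no product of three of them equals $1$. Hence $C$ fixes no nonzero tensor, and Lemma 3 with $E=U$ gives $\rho_3(p^\delta)\le d+1$.

Ignore the norm constraint for now. Convex combinations of a completion of $p^0$ and one of $p^{\delta_0}$ complete every $p^\delta$ with $0\le\delta\le\delta_0$. The nuclear norm minimizers therefore stay bounded as $\delta\to0$. Suppose that minimizers of rank below $\rho_3(p^0)$ existed along a sequence $\delta\to0$. A subsequence would converge to a completion of $p^0$ of rank below $\rho_3(p^0)$, which is impossible. So we can fix a small rational $\delta>0$ for which every minimizer has rank at least $(2-\varepsilon)d$.

Finally, multiply the table by a small positive rational and assign the remaining probability to longer strings. This scales all completions. The low-rank completion and all minimizers then satisfy the norm constraint. □

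The proof works for any other fixed norm in place of the nuclear norm.

## 6 Conclusions

On exact regular tables of length three, the nuclear norm relaxation can lose a factor close to $2$. This can be improved to $\frac32$ in polynomial time and, assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no further. From length seven on, the same assumptions exclude every factor below $2$.

We do not know whether $\frac32$ is achievable for all singular bigram matrices, or whether any constant factor is achievable at length four or more. Our lower bounds do not cover lengths four to six.

## A Proofs

### A.1 Proof of Lemma 2

Factor a completion of rank $n$ as $H(o,i)=a_o^\top b_i$, with vectors in $\mathbb R^n$. Extend the following maps multilinearly to $U$:

$$\ell(\sigma)=a_{\langle\sigma;\lambda\rangle},\qquad\ell'(\sigma)=a_{\langle\lambda;\sigma\rangle},\qquad b(\sigma)=b_{(\sigma)},\qquad b(\sigma,\sigma')=b_{(\sigma\sigma')}.$$

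Lemma 1 gives

$$p_2(x,y)=\ell(x)^\top b(y)=\ell'(y)^\top b(x).$$

Since $B$ is invertible, $b(U)$ has dimension $d$. For $x\in K$ we have $(\ell+\ell')(x)^\top b(y)=p_2(x,y)+p_2(y,x)=0$. So $\ell+\ell'$ maps $K$ into a space of dimension $n-d$. Its kernel $W\subseteq K$ has codimension at most $n-d$ in $K$.

For strings of length three, (5) and (6) give $h[0,3]=h[0,2]+h[1,3]$. That is,

$$p_3(x,y,z)=\ell'(z)^\top b(x,y)+\ell(x)^\top b(y,z).$$

Summing over cyclic shifts,

$$F(x,y,z)=(\ell+\ell')(z)^\top b(x,y)+(\ell+\ell')(x)^\top b(y,z)+(\ell+\ell')(y)^\top b(z,x).$$

Hence $W$ is null, and $s(p)\le n-d$. □

### A.2 Proof of Lemma 3

Write $E$ as the common kernel of linear forms $\omega_1,\dots,\omega_r$. We first find a trilinear form $\tau$ and bilinear forms $c_1,\dots,c_r$ such that

$$p_3(x,y,z)=\tau(x,y,z)-\tau(y,z,Mx)+\sum_ic_i(x,y)\,\omega_i(z).\tag{8}$$

This is a linear system. By duality, it is solvable if $p_3$ vanishes on every $\psi\in U\otimes U\otimes E$ with $C\psi=\psi$.

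For such a $\psi\ne0$, let $S_1,S_2,S_3$ be the smallest subspaces with $\psi\in S_1\otimes S_2\otimes S_3$. The corresponding subspaces for $C\psi$ are $S_2,S_3,MS_1$. Therefore $S_1=S_2=S_3=MS_1$, and this subspace lies in $E$. So $\psi\in E_\infty^{\otimes3}$, and the hypothesis applies.

Since $B$ is invertible, the equation $p_2(a(x,y),z)=\tau(x,y,z)$ defines a bilinear map $a:U\times U\to U$. Take the state space $U\oplus\mathbb R^r\oplus\mathbb R$. Let $\alpha_\star$ read the last coordinate, and put $\beta_\sigma=(\sigma,0,p(\sigma))$. With $c=(c_1,\dots,c_r)$, define

$$A\big((u,v,t),(u',v',t')\big)=\Big(a(u,u'),\ c(u,u'),\ p_2(u,u')+\sum_iv_i\omega_i(u')\Big).\tag{9}$$

This grammar is correct on strings of length one and two. On $xyz$, the tree $(xy)z$ contributes $\tau(x,y,z)+\sum_ic_i(x,y)\omega_i(z)$. The tree $x(yz)$ contributes $p_2(x,a(y,z))=-\tau(y,z,Mx)$. By (8), their sum is $p_3(x,y,z)$. All steps are linear algebra of polynomial size. □

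### A.3 Proof of Lemma 4

If $F=0$, return the whole space. Otherwise $1\le s\le k$, and we scale $F$ to have integer coefficients. Put $\eta=1/(100k)$. For an invertible matrix $Q$, write $F_Q(x,y,z)=F(Qx,Qy,Qz)$.

**Scaling.** Start with $Q=I$, and repeat the following step $R=\lceil(k^2+k\ln\|F\|)/\eta^2\rceil$ times. Find a vector $u$ for which

$$\frac{\|F_Q(u,\cdot,\cdot)\|^2}{\|u\|^2\|F_Q\|^2}\tag{10}$$

is at least $1-\eta$ times its maximum. Then replace $Q$ by $Q(I-\eta uu^\top/\|u\|^2)$.

The ratio (10) is the Rayleigh quotient of a positive semidefinite matrix of trace one. So a suitable $u$, with integer entries of $O(\log k)$ bits, can be found in polynomial time. The bit length of $Q$ stays polynomial.

The maximum of (10) is at least $1/(3s)$. Indeed, $F_Q$ has a null subspace of codimension $s$. Choose an orthonormal basis whose first $s$ vectors span its orthogonal complement. Every nonzero coefficient has an index at most $s$. By cyclic symmetry, those whose first index is at most $s$ carry at least a third of $\|F_Q\|^2$. One of the first $s$ basis vectors therefore attains the bound.

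Now use an orthonormal basis that begins with $u/\|u\|$. A step multiplies a coefficient by $(1-\eta)^j$, where $j$ counts its indices equal to one. When coefficients are weighted by their squares, the mean of $j$ is three times (10), hence at least $(1-\eta)/s$. By convexity,

$$(1-\eta)^{2j}\le1-\tfrac j3\big(1-(1-\eta)^6\big)\qquad(0\le j\le3).$$

Since $1-(1-\eta)^6\ge6\eta-15\eta^2$, a step multiplies $\|F_Q\|^2$ by at most $1-2\eta(1-4\eta)/s$. It multiplies $\det Q$ by $1-\eta$.

At the end, let $\Lambda=-\ln\det Q$. Then $R\eta\le\Lambda\le R\eta/(1-\eta)$, so $\eta\Lambda\ge k^2+k\ln\|F\|$. It follows that

$$\|F_Q\|\le\|F\|\exp\big(-(1-5\eta)\Lambda/s\big)\le\exp\big(-(1-6\eta)\Lambda/s\big).\tag{11}$$

**Rounding.** Apply lattice reduction to $Q^{-1}\mathbb Z^k$. This gives a basis $b_1,\dots,b_k$ of $\mathbb Z^k$ for which the numbers $x_i=\ln\|Q^{-1}b_i\|$ satisfy

$$\sum_ix_i\le k^2+\Lambda\le(1+\eta)\Lambda.$$

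Each $x_i$ is nonnegative, because $Q$ is a contraction and $\|b_i\|\ge1$. By (11),

$$|F(b_i,b_j,b_l)|\le\exp\big(x_i+x_j+x_l-(1-6\eta)\Lambda/s\big).$$

The left side is an integer. Hence the vectors with $x_i<(1-6\eta)\Lambda/(3s)$ span a null subspace. The number of remaining vectors is at most

$$3s\,\frac{1+\eta}{1-6\eta}\le3s(1+8\eta)<3s+1.$$

The algorithm need not know $s$. It sorts the $b_i$ by $\|Q^{-1}b_i\|$ and returns the span of the longest initial segment whose span is null. □

### A.4 Proof of Theorem 1

Write $s=s(p)$. It suffices to find a subspace $E$ as in Lemma 3 with $r\le(d+3s)/2$. The grammar then has at most $\frac32(d+s)+1$ states, and Lemma 2 completes the proof.

We use a standard fact. If every complex eigenvalue of a rational matrix has geometric multiplicity at most $r$, then there are at most $r$ rational linear forms whose common kernel contains no nonzero invariant subspace. They are the generators of the cyclic summands in the Frobenius normal form of the transpose, and can be computed in polynomial time.

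*Case 1: no eigenvalue of $M$ has geometric multiplicity above $d/2$.* The fact gives $E$ with $E_\infty=0$ and $r\le d/2$.

*Case 2: an eigenvalue $\zeta\ne1$ has geometric multiplicity above $d/2$.* It is rational, since its algebraic conjugates have the same multiplicity. Let $E$ be its eigenspace, so $r<d/2$. On $E^{\otimes3}$ we have $C^3=\zeta^3I\ne I$. Thus $C$ fixes no nonzero tensor there.

*Case 3: $k=\dim K$ exceeds $d/2$.* Lemma 4 gives a null subspace $W_0\subseteq K$ of codimension at most $3s$ in $K$. Let $W$ be a complement in $W_0$ of $W_0\cap\operatorname{im}(M-I)$. This image has dimension $d-k$, so

$$k-\dim W\le\min\{k,\ 3s+d-k\}\le(d+3s)/2.$$

Consider the map induced by $M$ on $U/W$. If $(M-I)x\in W$, then $(M-I)x=0$. So the eigenvalue $1$ has geometric multiplicity $k-\dim W$ on the quotient. Every other eigenvalue has multiplicity at most $d-k<d/2$.

Apply the fact on $U/W$ and lift the forms to $U$. This gives $E$ with $E_\infty=W$ and $r\le(d+3s)/2$. On $W^{\otimes3}$ the operator $C$ is the cyclic shift. A fixed tensor $\psi$ therefore satisfies $p_3(\psi)=F(\psi)/3=0$. □

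### A.5 Proof of Lemma 5

The map $x\mapsto(\sum_\sigma x_\sigma,\pi x)$ is an isomorphism from $U$ to $\mathbb R\oplus\mathbb R^D$. Since $q(w)$ depends only on $|w|$, the form $p_2$ becomes the direct sum of a positive scalar and $\theta^4J$. Thus $p$ is regular and $K$ is the summand $\mathbb R^D$. On $K$, the form $F$ is $\theta^6$ times the cyclic sum of $T$.

**Part (a).** The cover gives a set $S$ of $r=\gamma D$ indices that meets every marked triple. Obtain $T'$ from $T$ by rotating each marked triple, with its sign, until its last index is in $S$. Then $T'(x,y,z)=\sum_{i\in S}c_i(x,y)z_i$, and $\Delta=T-T'$ has cyclic sum zero. The form

$$\tau(x,y,z)=\tfrac13\big(2\Delta(x,y,z)+\Delta(y,z,x)\big)$$

satisfies $\tau(x,y,z)-\tau(y,z,x)=\Delta(x,y,z)$. This solves (8) for the forms $(0,J,T)$ on $\mathbb R^D$, for which $M=I$.

Use (9) with terminal vectors $(\pi\sigma,0,0)$. We obtain a grammar $G'=\langle\alpha',\{\beta'_\sigma\},A'\rangle$ with $n'=D+r+1<2d$ states. Its weights lie in $[-1,1]$, and $\sum_\sigma\beta'_\sigma=0$. The function $q(w)+\theta^{2|w|}g_{G'}(w)$ agrees with (7).

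It remains to compute this function by a PCFG. We adapt a change of basis used for automata by Turakainen (1969). On $\mathbb R\oplus\mathbb R^{n'}$, the function is computed by

$$\alpha_\star=(1,\theta\alpha'),\qquad\beta_\sigma=\big(\tfrac2{3d},\theta\beta'_\sigma\big),\qquad A\big((t,v),(t',v')\big)=\big(\tfrac13tt',\theta A'(v,v')\big).$$

Take new coordinates $y_0=t-\sum_iv_i$ and $y_i=t+v_i$ for $1\le i\le n'$. Each new basis vector has $t=1/(n'+1)$ and $\|v\|_1\le2$. The new initial, terminal and binary weights therefore lie, respectively, in the intervals

$$\frac1{n'+1}\pm2\theta,\qquad\frac2{3d}\pm n'\theta,\qquad\frac1{3(n'+1)^2}\pm4n'\theta.$$

All are positive for large $d$.

The all-ones vector corresponds to $(t,v)=(1,0)$. So the initial weights sum to one, and the binary weights of each state sum to $\frac13$. Since $\sum_\sigma\beta'_\sigma=0$, its terminal weights sum to $\frac23$. This is a PCFG with $n'+1$ states, and its derivations terminate almost surely.

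**Part (b).** Suppose that the cyclic sum of $T$ has a null subspace of dimension at least $2\varepsilon D$. Row reduction gives a set $Z$ of at least $2\varepsilon D$ indices and a basis

$$w_a=e_a+\sum_{j\notin Z}c_{aj}e_j\qquad(a\in Z).$$

At least $\varepsilon m$ groups have at least $\varepsilon N$ indices in $Z$. These groups contain an edge. Hence the number $X$ of marked triples inside $Z$ satisfies $\varepsilon^3N^3\le X\le D^3$.

For each such triple, expand the equation $F(w_a,w_b,w_c)=0$. It expresses $T(a,b,c)$ as a polynomial of degree at most three in the at most $D^2$ numbers $c_{aj}$. The coefficients of this polynomial depend only on signs of triples not contained in $Z$.

Fix $Z$ and condition on those other signs. The $X$ remaining signs are independent and uniform. By Warren's bound, at most $(33D^3)^{D^2}$ of their possible values admit a solution. A union bound over $Z$ gives failure probability at most

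$$2^D(33D^3)^{D^2}2^{-\varepsilon^3N^3}.$$

This tends to zero, since $D^2=4m^8$ and $N^3=8m^9$. □

### A.6 Proof of Theorem 3

As in Charikar et al. (2005), the string for an edge can be built from either endpoint. The work lies in excluding savings by cancellation. Our decomposition by spans follows the idea used for noncommutative circuits by Hrubeš et al. (2011).

**Construction.** Take a graph on $m$ vertices, orient its edges arbitrarily, and put $N=m^4$. The alphabet consists of a set $\Pi$ of $N$ padding symbols and, for each vertex $v$, two sets $\Gamma_v,\Gamma'_v$ of $N^3$ symbols. Thus $d=N+2mN^3$. Let $Y_v=\Gamma_v\Gamma'_v$, a set of $N^6$ bigrams, and let $Y=\bigcup_vY_v$.

Let $\Omega$ be the set of strings

$$w=t\,y\,t'\,y'\,t''=t\,ab\,t'\,a'b'\,t'',\qquad t,t',t''\in\Pi,\quad y,y'\in Y.$$

If $y\in Y_u$ and $y'\in Y_v$ for an edge $(u,v)$, put $f(w)=2+\chi_w$, with independent uniform signs $\chi_w$. Put $f=0$ on all other strings. Let $p=f/\Phi$, where $\Phi=\sum_wf(w)\le3m^2N^{15}$.

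**A small cover gives a small PCFG.** Fix a cover of size at most $(\gamma+\varepsilon)m$. Parse the middle five symbols of a string in the support as $((ab)(t'a'))b'$ if $u$ is in the cover, and as $a((bt')(a'b'))$ otherwise. Then attach $t$, and finally $t''$.

Use one state for each symbol and one for each bigram that occurs as a constituent. Label each longer constituent by its entire outside context. These contexts have the forms

$$\langle t;b't''\rangle,\quad\langle ta;t''\rangle,\quad\langle t;t''\rangle,\quad\langle\lambda;t''\rangle,\quad\langle\lambda;\lambda\rangle.$$

The rule that joins two bigrams determines $w$, and we give it weight $f(w)$. All other rules in these parses have weight one. This grammar computes $f$ with at most

$$(\gamma+\varepsilon)mN^6+O(mN^5)\tag{12}$$

states. It is nonnegative and acyclic. Normalizing each state by its total inside weight gives a PCFG for $p$.

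**Decomposing a completion.** Now suppose that every set of at least $\varepsilon m$ vertices contains an edge. Put $n_0=\lfloor(1-2\varepsilon)mN^6\rfloor$. Suppose that $H$ satisfies the constraints in case (b) of the theorem and has rank at most $n_0$. Multiply it by $\Phi$, and factor the result as $a_o^\top b_i$ in $\mathbb R^{n_0}$. Its row $g$ for the empty context satisfies $|g-f|\le\Phi d^{-9}$.

On $\Omega$, Lemma 1 and equations (5) and (6) give

$$\begin{aligned}g&=h[0,3,4]+h[1,3,4]+h[2,4]+h[3,5]+h[3,4,6]+h[3,4,7],\\ h[2,4]&=h[0,2,4]+h[1,2,4]+h[2,4,5]+h[2,4,6]+h[2,4,7],\\ h[3,5]&=h[0,3,5]+h[1,3,5]+h[2,3,5]+h[3,5,6]+h[3,5,7].\end{aligned}$$

So $g$ is a sum of fourteen terms. By (2), a term $h[i,k,j]$ factors through $\mathbb R^{n_0}$ across each of the spans $[i,j]$, $[i,k]$ and $[k,j]$. That is, it is the inner product of a vector depending on the symbols inside the span with one depending on the symbols outside it.

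The terms $h[1,3,4]$ and $h[1,3,5]$ are inner products of $b_{(y)}$ with vectors independent of $y$. The terms $h[3,4,6]$ and $h[2,4,6]$ are inner products of $b_{(y')}$ with vectors independent of $y'$. The other ten factor as follows.

| Terms | Span |
|---|---|
| $h[0,3,4],\ h[0,2,4]$ | $[0,4]$ |
| $h[3,4,7],\ h[3,5,7]$ | $[3,7]$ |
| $h[2,4,5],\ h[2,3,5]$ | $[2,5]$ |
| $h[1,2,4]$ | $[1,4]$ |
| $h[3,5,6]$ | $[3,6]$ |
| $h[0,3,5]$ | $[0,3]$ |
| $h[2,4,7]$ | $[4,7]$ |

For each listed span, the inside and the outside both contain two non-padding symbols and at most two padding symbols. Each therefore takes at most $m^2N^8$ values. Let $g_0$ be the sum of these ten terms. Its values are fixed quadratic polynomials in at most $20n_0m^2N^8\le20m^3N^{14}$ real parameters.

**Eliminating the other four terms.** Choose $S\subseteq Y$ so that the vectors $b_{(j)}$, $j\in S$, form a basis of maximum volume for the span of all $b_{(y)}$, $y\in Y$. Then $|S|\le n_0$. By Cramer's rule,

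$$b_{(y)}=\sum_{j\in S}c_{yj}b_{(j)},\qquad|c_{yj}|\le1.$$

Let $\phi$ be a function on $\Omega$. For fixed padding symbols and $y,y'\notin S$, define

$$\nabla\phi(y,y')=\phi(y,y')-\sum_jc_{yj}\phi(j,y')-\sum_{j'}c_{y'j'}\phi(y,j')+\sum_{j,j'}c_{yj}c_{y'j'}\phi(j,j'),$$

with all sums over $S$. This operation annihilates the four terms, so $\nabla g=\nabla g_0$. Consequently,

$$|\nabla f-\nabla g_0|\le(1+n_0)^2\Phi d^{-9}\le3m^4N^{27}d^{-9}<1.$$

Let $w$ be a string in the support with $y,y'\notin S$. Write $\nabla f(w)=2+\chi_w+R_w$. Here $R_w$ is quadratic in the $c_{yj}$, and its coefficients are values of $f$ on strings that use a bigram of $S$. The last inequality gives

$$\chi_w=\operatorname{sign}\big(\nabla g_0(w)-R_w-2\big).\tag{13}$$

The expression in parentheses has degree at most four in at most $P=21m^3N^{14}$ variables, counting the $c_{yj}$.

**Counting.** We have $|Y\setminus S|\ge2\varepsilon mN^6$. So at least $\varepsilon m$ vertices have at least $\varepsilon N^6$ bigrams outside $S$, and two of these vertices are adjacent. The number $X$ of strings to which (13) applies thus satisfies $\varepsilon^2N^{15}\le X\le m^2N^{15}$.

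Fix $S$ and condition on the signs of the strings that use a bigram of $S$. Apply Warren's bound to (13), and then take a union bound over $S$. The probability that any such $H$ exists is at most

$$2^{mN^6}(44m^2N^{15})^P\,2^{-\varepsilon^2N^{15}}.$$

This tends to zero, because $P=21N^{15}/m$. Hence, with probability tending to one, every matrix satisfying the constraints has rank above $n_0$. Take $n$ to be the bound (12). The ratio $n_0/n$ tends to $(1-2\varepsilon)/(\gamma+\varepsilon)$, and choosing $\varepsilon$ small enough proves the theorem. □
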